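# Chvátal–Gomory-tier cuts with general schedules: an exact characterization and quasi-polynomial bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Glover and Sherali found a closed form for the cut obtained by rounding a source row repeatedly, with each cut serving as the only source row for the next and with a scaling parameter that falls by one at each tier. We determine what this recursion produces from integer data when the row may first be multiplied by a positive integer and the parameters are arbitrary rationals not less than one. The resulting coefficient maps are exactly the nondecreasing, superadditive, quasi-periodic functions $f:\mathbb Z\to\mathbb Z$ with $f(0)=0$, and strictly decreasing parameters already give all of them. Every rational valid inequality of a feasible integer row is implied by a single such cut.

For integer parameters that need not be monotone, we also bound the number of times the closed form must be applied. If the row has $n$ positive coefficients and data at most $A$, then $(2nA)^{O(\log 2n)}$ applications yield any facet of the integer hull that does not lie in a coordinate hyperplane. For some such rows, with no restriction on $A$, $\Omega(n/\log^2 n)$ applications are necessary.

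## 1. Introduction

In this paper, we characterize the inequalities that can be generated by the recursion underlying the Chvátal–Gomory (CG)-tier cuts of Glover and Sherali [15]. The recursion holds one row. At each tier it replaces every coefficient $t$ by $t-\lceil t/d\rceil$ and discards the old row. The central result of [15] is a closed form for the outcome of a *run* of parameters $d,d-1,\dots,d-p+1$, and that paper asks when the resulting cuts define facets.

We keep the recursion, allow an initial multiplier, and drop the requirement that each decrement equal one. For integer data, the recursion then generates every function having the elementary properties that it visibly preserves. As a result, it generates every facet of the integer hull of the row that does not lie in a coordinate hyperplane. For rows with positive coefficients, quasi-polynomially many runs suffice and no constant number does. Our upper bounds count runs, that is, evaluations of the closed form. We do not bound the lengths of the runs or the sizes of their parameters.

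The classical completeness theorems rely on combining inequalities. Chvátal [4] and Schrijver [22] reach the integer hull by alternating nonnegative combinations with rounding, and the functions of Blair and Jeroslow [2] are built from sums as well as roundings. Gomory [17] describes the facets of group polyhedra by subadditive functions. Explicit single-row families, such as mixed-integer rounding cuts [20], strong CG cuts [19], and two-step and $n$-step rounding cuts [9,18], supply particular functions of this kind. Sums of floor divisions with additive constants have recently been given a normal form by Przybocki [21]. The tier recursion can only compose, and we know of no earlier proof that composition alone is complete.

The closest quantitative work is in proof complexity. Cook, Coullard and Turán [6] use Schrijver's lifting of cuts from a face to turn enumerations into cutting-plane proofs. Dadush and Tiwari [8] and Fleming et al. [11] apply this technique to halving arguments of the kind used by Beame et al. [1], and obtain proofs of quasi-polynomial length. Galesi, Pudlák and Thapen [12] show that five stored inequalities suffice to refute any unsatisfiable clause set. All of these derivations add inequalities and return to the original constraints. Gocht, Nordström and Yehudayoff [16] study the simulation of coefficient saturation by repeated division.

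We borrow face-by-face enumeration and halving from this literature, and bit scaling from Eisenbrand and Schulz [10]. The new step is to carry out the entire argument inside one row, by storing the equations of nested faces at widely separated scales. Our lower bound adapts the counting arguments for the cropped cube in [5,8].

Section 2 develops the construction and proves the characterization. Section 3 gives upper and lower bounds on the number of runs needed for a prescribed inequality, with proofs in the appendix. Section 4 presents examples, including a facet that needs two runs, and Section 5 concludes.

## 2. Derivation of CG-tier cuts with general schedules

Consider a source row with integer data,

$$\sum_{i=1}^n a_ix_i=a_0, \tag{1}$$

and let $X$ be its set of nonnegative integer solutions. For $d\ge1$, put $F_d(t)=t-\lceil t/d\rceil$. If the slack $z=\alpha_0-\sum\alpha_ix_i$ of a row is a nonnegative integer on $X$, then so is

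$$F_d(\alpha_0)-\sum F_d(\alpha_i)x_i=z+\sum\lceil\alpha_i/d\rceil x_i-\lceil\alpha_0/d\rceil,$$

because $z+\sum\lceil\alpha_i/d\rceil x_i$ is an integer not less than $\alpha_0/d$.

A *schedule* $(N;d_1,\dots,d_p)$ consists of a positive integer $N$ and $p\ge1$ rationals $d_k\ge1$. It is an *integer schedule* if all $d_k$ are integers. Its *tier function* $\phi:\mathbb Z\to\mathbb Z$ and its *cut* are

$$\phi(t)=F_{d_p}(\cdots F_{d_1}(Nt)\cdots),\qquad \sum_{i=1}^n\phi(a_i)x_i\le\phi(a_0). \tag{2}$$

By the preceding observation, the cut is valid for $X$.

A *run* is a sequence $d,d-1,\dots,d-p+1$, where $p$ is an integer and $1\le p\le d$. Let $F_{d,p}$ be the corresponding composition. Proposition 1 of [15] states that, for real $t$ and $d$,

$$F_{d,p}(t)=t-pq-\min\{p,\lceil\rho\rceil\},\quad\text{where } t=dq+\rho,\ q\in\mathbb Z,\ 0<\rho\le d. \tag{3}$$

A *stage* is a map $t\mapsto F_{d,p}(Nt)$ on $\mathbb Z$ with positive integers $N,d,p$. A function $f:\mathbb Z\to\mathbb Z$ is *regular* if it is nondecreasing and superadditive, $f(0)=0$, and there are integers $D\ge1$ and $E\ge0$ with

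$$f(t+D)=f(t)+E\quad\text{for all }t. \tag{4}$$

Vectors are rounded and compared componentwise. We write $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. Logarithms have base two, and constants in $O(\cdot)$ are absolute.

**Lemma 1.** *For rational $\theta>0$, the map $t\mapsto\lfloor\theta t\rfloor$ is a stage. A composition of $L$ stages is the tier function of an integer schedule with at most $L$ runs.*

**Proof.** For integers $t$, $d$ and $K\ge1$, formula (3) gives

$$F_{d,d-1}(t)=\lfloor t/d\rfloor\quad(d\ge2),\qquad KF_{d,p}(t)=F_{Kd,Kp}(Kt). \tag{5}$$

For the first assertion, write $\theta=N/d$ with $d\ge2$. For the second, use the second identity to move all multipliers to the front. □

**Lemma 2.** *Every tier function is regular.*

**Proof.** On the integers, $F_d(t)=\lfloor(1-1/d)t\rfloor$. This map is regular, as is $t\mapsto Nt$. Composition preserves the class of nondecreasing superadditive functions vanishing at zero. If two functions satisfy (4) with $(D,E)$ and $(D',E')$, their composition satisfies it with $(DD',EE')$. □

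**Lemma 3.** *Every tier function has a schedule in which $d_1>\dots>d_p$ and $d_1,\dots,d_{p-1}$ are integers.*

**Proof.** If some parameter of $\phi$ equals one, then $\phi=0$, and the schedule $(1;1)$ serves. Otherwise $\phi$ is a composition of maps $\lfloor\theta_kt\rfloor$, $k=1,\dots,L$, with rational $\theta_k>0$. Choose an integer $m_0\ge2$ such that all $m_k=\theta_km_{k-1}$ are integers. Define

$$T_mv=\lfloor mv\rfloor/m,\qquad v_0=(t/m_0)_{0\le t<m_0},\qquad v_k=T_{m_k}v_{k-1}.$$

Then $m_Lv_L=(\phi(t))_{0\le t<m_0}$.

If $Qv$ is integral, then $T_{Q+m}v=(Qv+\lfloor mv\rfloor)/(Q+m)$. This point lies on the segment from $v$ to $T_mv$, on which $\lfloor m\,\cdot\rfloor$ is constant. Applying $T_{Q+m},T_{Q+2m},\dots,T_{Q+lm}$ in turn therefore gives

$$\frac{Qv+l\lfloor mv\rfloor}{Q+lm},$$

which tends to $T_mv$ from above as $l\to\infty$. Moreover, $T_{m_k}v=v_k$ for every $v\ge v_{k-1}$ sufficiently close to $v_{k-1}$.

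By induction on $k$, we can thus approach each $v_k$ arbitrarily closely from above using maps $T_Q$ with strictly increasing $Q$. Hence there are integers $m_0=Q_0<Q_1<\dots<Q_h$, with $h\ge1$ and $Q_h>2m_L$, such that

$$\phi(t)=\Big\lfloor\frac{m_L}{Q_h}\Big\lfloor\frac{Q_h}{Q_{h-1}}\cdots\Big\lfloor\frac{Q_1}{Q_0}t\Big\rfloor\cdots\Big\rfloor\Big\rfloor$$

for $0\le t<m_0$. Both sides grow by $m_L$ when $t$ grows by $m_0$, so the identity holds on $\mathbb Z$.

Put $N_k=Q_{k+1}\cdots Q_h$, with $N_h=1$, and take the multiplier $N_0$. For $k=1,\dots,h$, use the run from $N_kQ_{k-1}$ down to $N_k+1$. By (5), it sends $N_{k-1}t$ to $N_k\lfloor Q_kt/Q_{k-1}\rfloor$. The next run starts at $N_{k+1}Q_k<N_k$, and the last run ends at $2$. The outermost floor is one further tier, with parameter $Q_h/(Q_h-m_L)\in(1,2)$. □

We turn to the construction of tier functions. Fix integers $0<u_1<\dots<u_\nu<Q$ and put $w=u/Q$. For $\kappa\in\{0,1\}$ and $y\in\mathbb Q^\nu$, let

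$$\lceil y\rceil_\kappa=\lceil y-\kappa w\rceil+\kappa w.$$

Let $V$ be a subspace of $\mathbb Q^\nu$. A *$V$-move* replaces a vector $\beta$ by

$$\lceil\mu\beta+c\rceil_\kappa,\qquad\mu\in\mathbb Q_{>0},\ c\in V,\ \kappa\in\{0,1\},$$

subject to the proviso that no component of $\mu\beta+c-\kappa w$ is an integer. The proviso makes the outcome stable under small changes of $\mu$. It can be ignored when $V+\mathbb Q\beta$ contains a vector with all components positive. In that case, subtracting a small multiple of this vector from the argument enforces the proviso without changing the outcome.

We say that $\beta$ *leads to* $\gamma$ *over $V$ at cost $\ell$* if at most $\ell$ $V$-moves carry $\beta$ to some vector $\mu\gamma+c$ with $\mu>0$ and $c\in V$. Positive scaling and addition of elements of $V$ are thus free. They can be absorbed into the next move, so costs add under concatenation. A vector is *derivable* if $0$ leads to it. In particular, elements of $V$ are derivable at cost zero, and derivability is preserved when $V$ is enlarged.

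**Lemma 4.** *Suppose a positive integer vector $b$ is derivable over $\{0\}$ at cost $\ell$. For every integer $K\ge\max_i b_i$, some composition $\phi$ of at most $\ell+2$ stages satisfies*

$$\phi(t)=Kt\ \text{ if }t\equiv0,\qquad\phi(t)=Kt-b_i\ \text{ if }t\equiv u_i\pmod Q. \tag{6}$$

**Proof.** With one extra move, we obtain a sequence $0=\beta_0,\dots,\beta_h=b$, where $h\le\ell+1$, $\beta_k=\lceil\mu_k\beta_{k-1}\rceil_{\kappa_k}$ and $\kappa_h=0$. Take a large integer $m_0$. Let $m_k$ be the least integer that is at least $\mu_km_{k-1}$ and congruent to $\kappa_k$ modulo $Q$. As $m_0\to\infty$, we have $m_k\to\infty$ and $m_k/m_{k-1}\to\mu_k$. By the proviso, for large $m_0$,

$$\Big\lfloor\frac{m_k}{m_{k-1}}(m_{k-1}w-\beta_{k-1})\Big\rfloor=(m_k-\kappa_k)w-\Big\lceil\frac{m_k}{m_{k-1}}\beta_{k-1}-\kappa_kw\Big\rceil=m_kw-\beta_k.$$

Apply the stages $\lfloor\theta t\rfloor$ with $\theta=m_1/Q,\ m_2/m_1,\dots,m_h/m_{h-1}$. They send $0$ to $0$ and $u_i$ to $Mu_i-b_i$, where $M=m_h/Q$ is an integer that we may assume exceeds $K$. Adding $Q$ to the argument adds $MQ$ to the result.

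Finally, $F_d(dt-b')=(d-1)t-b'$ for integers $t$ and $0\le b'<d$. The run $M,M-1,\dots,K+1$ therefore yields (6). □

The next lemma lets one row simulate a derivation that uses an additional equation. Let $\chi(\gamma)$ be the 0–1 vector marking the positive components of $\gamma$.

**Lemma 5.** *Let $\beta\in\kappa w+\mathbb Z^\nu$, where $\kappa\in\{0,1\}$, and suppose $V+\mathbb Q\beta$ contains a positive vector. If $\gamma$ is derivable over $V+\mathbb Q\beta$ at cost $\ell$, then $\beta$ leads to $\beta+\chi(\gamma)$ over $V$ at cost $\ell+1$.*

**Proof.** Write the derivation as $0=\gamma_0,\dots,\gamma_h$, with $h\le\ell$ and

$$\gamma_k=\lceil\mu_k\gamma_{k-1}+c_k+\lambda_k\beta\rceil_{\kappa_k},\qquad c_k\in V.$$

Take a large integer $K_0$. Let $K_k$ be the least multiple of $Q$ that is at least $\mu_kK_{k-1}$, and put $\mu_k'=(K_k+\lambda_k)/K_{k-1}$. Then

$$\mu_k'(K_{k-1}\beta+\gamma_{k-1})+c_k=K_k\beta+(\mu_k'\gamma_{k-1}+c_k+\lambda_k\beta).$$

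The vector $K_k\beta$ is integral, and $\mu_k'\to\mu_k$ as $K_0\to\infty$. For large $K_0$, the proviso shows that a $V$-move takes $K_{k-1}\beta+\gamma_{k-1}$ to $K_k\beta+\gamma_k$.

Now $\gamma_h=\mu\gamma+c+\lambda\beta$ with $\mu>0$ and $c\in V$. Hence $\beta$ leads over $V$, at cost $\ell$, to $\beta+\eta\gamma$, where $\eta=\mu/(K_h+\lambda)$ is positive and arbitrarily small. For small $\eta$, the space $V+\mathbb Q(\beta+\eta\gamma)$ still contains a positive vector. One more move gives $\lceil\beta+\eta\gamma\rceil_\kappa=\beta+\chi(\gamma)$. □

For the next three lemmas, let $\nu\ge2$, fix an index $j$, and put $I=\{1,\dots,\nu\}\setminus\{j\}$. We write a vector as $(g;o)$, where $g$ is its part on $I$ and $o$ is its $j$th component. It helps to read elements of $V$ as equations $g\xi=o$, and derived vectors as inequalities $g\xi\ge o$, in variables $\xi\in\mathbb Z_+^I$. Accordingly, a *refutation* of $V$ is a vector $(g;o)$ with $g\le0<o$ that is derivable over $V$. Under the hypotheses of Lemma 5, a refutation of $V+\mathbb Q\beta$ at cost $\ell$ allows the *increment* from $\beta$ to $\beta+e_j$ over $V$ at cost $\ell+1$.

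For $J\subseteq I$, let $g^J$ denote the vector on $I$ that agrees with $g$ on $J$ and vanishes elsewhere. Fix integers $H\ge1$ and $U\ge\max\{Q,H+1\}$. Call $V$ *admissible* if it contains a vector $\bar u$ whose part on $I$ is $u^I$, and a vector $\sigma=(\mathbf 1;r)$ with $r$ an integer and $1\le r<U$. The vector $\sigma$ is positive, and any space containing an admissible space is admissible.

**Lemma 6.** *Let $V$ be admissible and $g'\in\mathbb Z_+^I$. Every integer vector $(g;o)$ leads over $V$, at cost $3\sum_ig_i'$, to an integer vector $(g+g';o')$ with $o'\ge o$.*

**Proof.** It suffices to treat $g'=e_i$. The vectors $\gamma'=\bar u-(u_i-1)\sigma$ and $\gamma''=(u_i+1)\sigma-\bar u$ lie in $V$. Two applications of Lemma 5, starting at $0$, show that $\gamma=\chi(\gamma')+\chi(\gamma'')-\sigma$ is derivable at cost $2$. Its part on $I$ is $e_i$, because the components of $u$ are distinct integers. A third application adds $\chi(\gamma)$ to $(g;o)$ at cost $3$. □

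**Lemma 7.** *Let $V$ be admissible. Suppose the integer vectors $(g;o_1)$ and $(-g;o_2)$ are each derivable over $V$ at cost $\ell$, where $0\le g<2^H\mathbf 1$, $o_1\ge0$ and $o_1+o_2>0$. Then $V$ has a refutation at cost $2U^2(\ell+1)$.*

**Proof.** Call an integer vector $\beta=(\lceil g/2^k\rceil;o)$ *$k$-good* if

$$2^ko\ge o_1+(2^k-1)U.$$

For such a vector,

$$(-g;o_2)+2^k\beta-(2^k-1)\sigma$$

is nonpositive on $I$ and positive at $j$. It refutes $V+\mathbb Q\beta$ at cost $\ell$. Thus $\beta$ can be incremented at cost $\ell+1$, and it remains $k$-good. After $U$ increments, $2^ko\ge o_1+(2^{k+1}-1)U$. The move to $\lceil\beta/2\rceil$ then gives a $(k+1)$-good vector.

Starting with the $0$-good vector $(g;o_1)$, we reach an $H$-good vector. Its part on $I$ is at most $\mathbf 1$, and its $j$th component is nonnegative. After $U$ more increments, subtracting $\sigma$ gives a refutation. The total cost is at most $\ell+(H+1)U(\ell+1)+H\le2U^2(\ell+1)$. □

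For nonempty $J\subseteq I$, define

$$\operatorname{opt}(J,s,g)=\min\Big\{\sum_{i\in J}g_i\xi_i:\ \sum_{i\in J}u_i\xi_i=s,\ \xi\in\mathbb Z_+^J\Big\},$$

with value $+\infty$ if the problem is infeasible. Put $L_k=2(7U^5)^k$.

**Lemma 8.** *Let $1\le|J|\le2^k$, and let $s$ be an integer with $0\le s<U$. Let $g=g^J$ be an integer vector with $0\le g<2^H\mathbf 1$. Let $V$ be admissible and contain $(u^J;s)$.*

*(a) If $(g;o)\in V$ for an integer $o<\operatorname{opt}(J,s,g)$, then $V$ has a refutation at cost less than $L_k$.*

*(b) If $\operatorname{opt}(J,s,g)$ is finite, then some integer vector $(g;o)$ with $o\ge\operatorname{opt}(J,s,g)$ is derivable over $V$ at cost less than $3U^2L_k$.*

**Proof.** We use induction on $k$. Consider first (a) for $J=\{i\}$. Here $(e_i;s/u_i)\in V$. If $s/u_i$ is fractional, one move gives $(e_i;\lceil s/u_i\rceil)$, and subtracting $(e_i;s/u_i)$ gives a refutation. Otherwise $g_i(e_i;s/u_i)-(g;o)$ is a refutation lying in $V$.

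Next, we show that (a) implies (b) for the same $k$. Put $g_{(h)}=\lfloor g/2^h\rfloor$ and $\omega_h=\operatorname{opt}(J,s,g_{(h)})$, so that $(g_{(H)};\omega_H)=0$. The difference $g_{(h)}-2g_{(h+1)}$ is a 0–1 vector, and every feasible $\xi$ has $\sum\xi_i\le s<U$. Consequently,

$$\omega_h\le2\omega_{h+1}+U.$$

Suppose we have reached $(g_{(h+1)};o)$ with $o\ge\omega_{h+1}$. Doubling and Lemma 6 give, at cost $3U$, an integer vector $\beta=(g_{(h)};o')$ with $o'\ge\omega_h-U$. As long as $o'<\omega_h$, part (a) refutes $V+\mathbb Q\beta$, so we can increment $\beta$ at cost $L_k$. Passing from $h=H$ to $h=0$ costs at most $H(3U+UL_k)<3U^2L_k$.

Finally, assume both parts for $k-1$, and consider (a) with $2\le|J|\le2^k$. Partition $J$ into nonempty sets $J_1,J_2$ of size at most $2^{k-1}$. By Lemma 6, an integer vector $\beta=(u^{J_1};s_1)$ with $s_1\ge0$ is derivable at cost $3U^2$. Suppose $s_1\le s$, and put $s_2=s-s_1$. The space $V'=V+\mathbb Q\beta$ contains both $(u^{J_1};s_1)$ and $(u^{J_2};s_2)$.

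If one of the two subproblems is infeasible, part (a), applied to it with the zero vector, refutes $V'$. Otherwise, part (b) derives $(g^{J_1};o_1)$ and $(g^{J_2};o_2)$ over $V'$, with $o_1\ge0$ and

$$o_1+o_2\ge\operatorname{opt}(J,s,g)>o.$$

Subtracting $(g;o)$ from the second vector gives $(-g^{J_1};o_2-o)$, so Lemma 7 applies. In either case, $V'$ is refuted at cost $6U^4L_{k-1}$, and $\beta$ can be incremented.

After at most $U$ increments, $s_1>s$, and $\beta-(u^J;s)$ refutes $V$. The total cost is at most $3U^2+U(6U^4L_{k-1}+1)<L_k$. □

Call a positive integer vector $b$ *compatible* if, for every index $j$ and every $\xi\in\mathbb Z_+^\nu$,

$$\sum_iu_i\xi_i\equiv u_j\pmod Q\quad\text{implies}\quad\sum_ib_i\xi_i\ge b_j.$$

**Lemma 9.** *Let $b$ be compatible, and let $R,H$ be positive integers with $\max b_i\le R\min b_i$ and $\max b_i<2^H$. For every integer $K\ge\max b_i$, some composition of at most $(QRH)^{O(\log2\nu)}$ stages satisfies (6).*

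**Proof.** By Lemma 4, it suffices to derive $b$ over $\{0\}$ within this bound. Two moves give $\lceil0\rceil_1=w$ and $\lceil w\rceil_0=\mathbf 1$. This settles the case $\nu=1$, so assume $\nu\ge2$.

The vectors $b^k=\lceil b/2^k\rceil$ are compatible and satisfy $\max_ib_i^k\le R\min_ib_i^k$. Since $b^H=\mathbf 1$, we need only pass from $b^{k+1}$ to $b^k$. Put $m=\min_ib_i^{k+1}$ and move to $\tau=\lceil(2-1/m)b^{k+1}\rceil$. Then $\tau\ge b^{k+1}$ and

$$2b^{k+1}-R\mathbf 1\le\tau\le2b^{k+1}-\mathbf 1\le b^k\le2b^{k+1}.$$

We will raise $\tau$ to $b^k$ in at most $\nu R$ unit steps. Throughout these steps, $m\le\tau_i\le2Rm$ for all $i$.

Among the indices with $\tau_j<b_j^k$, choose one for which $\tau_j$ is least. We claim that

$$\xi\in\mathbb Z_+^I,\quad\sum_{i\in I}u_i\xi_i\equiv u_j\pmod Q\quad\Longrightarrow\quad\sum_{i\in I}\tau_i\xi_i>\tau_j. \tag{7}$$

If $\tau$ and $b^k$ agree on the support of $\xi$, this follows from compatibility. Otherwise some $i$ in the support has $\tau_i\ge\tau_j$. Also $\sum\xi_i\ge2$, because the $u_i$ are distinct nonzero residues. Since $\tau>0$, (7) follows.

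Take $U=2RQ+H$ and $L=L_{\lceil\log\nu\rceil}$. Put $\rho_y=w+ye_j$ and $\sigma_r=(\mathbf 1;r)$. We refute three nested kinds of spaces, beginning with the largest.

First, let $y,r$ be integers with $0\le y<2R$ and $1\le r\le2R$. The span of $\tau,\rho_y,\sigma_r$ is admissible and contains $Q\rho_y=(u^I;u_j+yQ)$. By (7) and Lemma 8(a), it has a refutation at cost less than $L$.

Second, work over the span of $\tau$ and $\rho_y$. The vector $\sigma_1=\chi(\tau)$ is derivable at cost one. The preceding refutations allow $2R$ increments, which lead to $\sigma_{2R+1}$. Then $\sigma_{2R+1}-\tau/m$ is a refutation, at cost $1+2RL$.

Third, work over $\mathbb Q\tau$. One move gives $\rho_0=w$, and the refutations just obtained allow $2R$ increments. Then $\rho_{2R}-\tau/m$ is a refutation, at cost $O(R^2L)$.

Lemma 5 now takes $\tau$ to $\tau+e_j$ over $\{0\}$. The cost of the whole derivation is $O(H\nu R^3L)=(QRH)^{O(\log2\nu)}$. □

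We can now prove the main result.

**Proposition 1.** *For $f:\mathbb Z\to\mathbb Z$, the following are equivalent:*

*(i) $f$ is regular;*

*(ii) $f$ is a tier function;*

*(iii) $f$ is the tier function of a strictly decreasing schedule whose parameters, except possibly the last, are integers.*

*Furthermore, let $f$ be regular and satisfy (4) with $E\ge1$. Let $S\subseteq\mathbb Z$ meet at most $\nu$ nonzero residue classes modulo $D$, where $\nu\ge1$. Then $f$ agrees on $S$ with the tier function of an integer schedule, not necessarily monotone, having at most*

$$(2DE)^{O(\log2\nu)}$$

*runs. In particular, $(2DE)^{O(\log2D)}$ runs give $f$ on all of $\mathbb Z$.*

**Proof.** A regular function with $E=0$ is zero and has the schedule $(1;1)$. In view of Lemmas 2 and 3, only the quantitative assertion remains to be proved.

The function $b(t)=Et-Df(t)$ is subadditive and $D$-periodic, with $b(0)=0$. It is nonnegative because $Db(t)\ge b(Dt)=0$. Its zeros are closed under addition and include $D\mathbb Z$, so they form a subgroup $D'\mathbb Z$. Subadditivity and $b(\pm D')=0$ show that $b$ is $D'$-periodic. Replacing $(D,E)$ by $(D',f(D'))$, we may assume that $b$ vanishes exactly on $D\mathbb Z$.

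If $S\subseteq D\mathbb Z$, the stage $\lfloor Et/D\rfloor$ suffices. Otherwise, reducing $\nu$ if necessary, let $0<t_1<\dots<t_\nu<D$ be the nonzero residues of $S$. Put $B=DE$. Since $f(t)\ge0$ for $0\le t<D$, we have $0\le b<B$.

For a reduced fraction $r/s\in[0,1/E]$, define

$$\psi_{r/s}(t)=st-rb(t)=(s-rE)t+rDf(t).$$

Then $\psi_{0/1}(t)=t$ and $\psi_{1/E}=Df$. We pass from the first function to the second along the Farey sequence of order $2B$. It has $O(B^2)$ terms, and consecutive terms $r/s<r'/s'$ satisfy $r's-rs'=1$ and $s+s'>2B$ [13, Chapter III]. The associated functions $\psi$ and $\psi'$ therefore satisfy

$$s\psi'=s'\psi-b. \tag{8}$$

If $s\ge B$, then (8) gives $\psi'=\lfloor s'\psi/s\rfloor$, which is one stage.

Suppose $s<B$, so that $s'>B$. Since $r/s<1/E$, the function $\psi$ is strictly increasing. It is also superadditive, and $\psi(t+D)=\psi(t)+Q$ with $Q=sD$. Hence the numbers $u_i=\psi(t_i)$ satisfy $0<u_1<\dots<u_\nu<Q$.

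We check that $(b(t_i))_i$ is compatible. If $\sum u_i\xi_i\equiv u_j\pmod Q$, then $\sum u_i\xi_i=\psi(t)$ for some $t\equiv t_j\pmod D$. Put $T=\sum t_i\xi_i$. Superadditivity gives $\psi(T)\ge\psi(t)$, so $T\ge t$. By the definition of $\psi$,

$$r\Big(\sum_ib(t_i)\xi_i-b(t_j)\Big)=s(T-t)\ge0.$$

This proves compatibility if $r>0$. If $r=0$, then $T=t$, and compatibility follows from the subadditivity of $b$.

Apply Lemma 9 with $K=s'$ and $R=H=B$. Within $(2DE)^{O(\log2\nu)}$ stages, it transforms $\psi(t)$ into $s'\psi(t)-b(t)$ for all $t\in S$. By (8), a division by $s$ then gives $\psi'(t)$.

On reaching $1/E$, divide by $D$. Lemma 1 converts the resulting composition into the required schedule. □

## 3. The determination of schedules for prescribed inequalities

We now begin with an inequality and ask how many runs are needed to obtain it. Let $P$ be the set of nonnegative real solutions of (1), and let $A\ge1$ be an integer bound on $|a_0|,\dots,|a_n|$. We identify inequalities that differ only by a positive factor and a multiple of (1). A facet of $\operatorname{conv}X$ is *nontrivial* if it lies in no hyperplane $x_i=0$.

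**Proposition 2.** *Suppose $X\ne\emptyset$. Let $\sum c_ix_i\le c_0$ be valid for $X$, with integer coefficients of absolute value at most the positive integer $C$. Then some integer schedule has a cut that implies this inequality on $P$, and its number of runs is at most*

*(i) $(2AC)^{O(\log2n)}$ for arbitrary signs in (1);*

*(ii) $(2A\log2C)^{O(\log2n)}$ if $a_1,\dots,a_n>0$.*

*If the inequality defines a nontrivial facet, the cut is that inequality itself.*

The proofs for this section are given in the appendix. The logarithmic dependence on $C$ in (ii) yields a bound that involves only the source row.

**Proposition 3.** *If $a_1,\dots,a_n>0$, every nontrivial facet of $\operatorname{conv}X$ is defined by the cut of an integer schedule with at most $(2nA)^{O(\log2n)}$ runs.*

These results cover knapsack inequalities through a slack variable. They also apply to a feasible pure integer program in equality form with integer data and a bounded relaxation. Such a program has a surrogate row with the same nonnegative integer solutions (Lemma A.2), although the coefficients of that row may be large.

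The number of runs cannot be bounded by a constant, even with the real parameters permitted in [15].

**Proposition 4.** *For each $m\ge2$, there is a row with positive integer coefficients and $n=2^m+2m+1$ variables whose integer hull has a nontrivial facet requiring at least*

$$\frac{2^m}{2(m+1)^2}=\Omega(n/\log^2n)$$

*runs. This holds even if the multiplier and the scaling parameters may be real.*

## 4. Numerical examples

Proposition 1 implies that tier functions are closed under addition, although the recursion never adds two cuts. For instance,

$$\Big\lfloor\frac t2\Big\rfloor+\Big\lfloor\frac t3\Big\rfloor=\Big\lfloor\frac59\Big\lfloor\frac{3t}2\Big\rfloor\Big\rfloor\qquad(t\in\mathbb Z).$$

Both sides take the values $0,0,1,2,3,3$ at $t=0,\dots,5$, and both grow by $5$ when $t$ grows by $6$. The right side is the tier function of the decreasing schedule $(3;2,9/4)$.

For a facet beyond the reach of one run, consider the source row

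$$s+5x_1+7x_2+12x_3=23. \tag{9}$$

Formula (3) gives the following rows.

| Operation | $s$ | $x_1$ | $x_2$ | $x_3$ | Right side |
|---|---|---|---|---|---|
| Multiply by $6$ | 6 | 30 | 42 | 72 | 138 |
| Run $14,13,\dots,3$ | 0 | 4 | 6 | 10 | 18 |
| Run $5,4,3$ | 0 | 1 | 2 | 4 | 6 |

The resulting cut is

$$x_1+2x_2+4x_3\le6. \tag{10}$$

It defines a facet, since it is tight at the affinely independent feasible points $(0,1,1)$, $(2,0,1)$ and $(0,3,0)$, and is not tight at the origin.

No single run, applied to any real multiple of (9), yields (10). The argument resembles the triangle example of Cook, Kannan and Schrijver [7]. The integer points

$$(s,x_1,x_2,x_3)=(2,-1,2,1),\quad(1,1,-1,2),\quad(-1,1,1,1)$$

satisfy (9) and $x_1+2x_2+4x_3=7$. Their three pairwise midpoints are nonnegative.

Suppose one run gave (10). On the hyperplane (9), its slack would be a positive multiple of $6-x_1-2x_2-4x_3$. By Lemma A.1, this slack is an integer at the three points, so it is at most $-1$ at each midpoint. Now take the integer linear form $\pi$ supplied by that lemma. It has the same parity at two of the three points, so it is an integer at their midpoint. The lemma then says that the slack there exceeds $-1$, a contradiction.

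## 5. Summary and conclusions

For integer data, the CG-tier recursion with an initial multiplier and free scaling parameters generates exactly the regular functions. It does so even when the parameters are required to decrease. Every nontrivial facet of a source row is a tier cut of this kind. For rows with positive coefficients, quasi-polynomially many evaluations of the closed form of Glover and Sherali suffice, provided the runs may be arranged nonmonotonically.

Several questions remain. We do not know whether the bound in Proposition 3 can be made polynomial in $n$ and $A$, or whether a comparable bound holds for strictly decreasing schedules. Our construction also starts from a given inequality and uses very large multipliers. Finding short schedules with moderate parameters that cut off a given fractional point is a separate problem, as is the treatment of continuous variables.

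## Appendix

We first record two facts needed for the lower bound. The first is the usual disjunctive argument for mixed-integer rounding (see [20]), applied to (3). The second is a standard aggregation fact (see [3,14]).

**Lemma A.1.** *Apply one run to real coefficients $\alpha_0,\dots,\alpha_n$, and put*

$$z=\alpha_0-\sum\alpha_ix_i,\qquad z'=F_{d,p}(\alpha_0)-\sum F_{d,p}(\alpha_i)x_i.$$

*Then $z'-z$ is an affine function with integer coefficients. Moreover, there are $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$ such that $z'>-1$ at every real $x\ge0$ satisfying $z\ge0$ and either $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$.*

**Proof.** Write $\alpha_i=dq_i+\rho_i$ as in (3), and put $h_i=pq_i+\min\{p,\rho_i\}$. By (3),

$$z'=z+\sum\lceil h_i\rceil x_i-\lceil h_0\rceil,$$

which proves the first assertion.

Let $\pi_0=q_0$. For $i\ge1$, let $\pi_i=q_i$ if $\rho_i\le p$, and $\pi_i=q_i+1$ otherwise. In both cases, $h_i\ge p\pi_i$ and $h_i\ge\alpha_i-(d-p)\pi_i$.

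If $\pi x\ge q_0+1$, the first inequality gives $z+\sum h_ix_i\ge p(q_0+1)\ge h_0$. If $\pi x\le q_0$, the second gives $z+\sum h_ix_i\ge\alpha_0-(d-p)q_0\ge h_0$. Hence $z'\ge h_0-\lceil h_0\rceil>-1$. □

**Lemma A.2.** *Let $\{x\ge0:Gx=g\}$ be nonempty and bounded, with integer data. Some integer combination of the equations has positive coefficients and the same nonnegative integer solutions as the system.*

**Proof.** By boundedness and Gordan's theorem, there is a vector $y^0$ with $y^0G>0$. For all $y$ in a small ball about $y^0$, we have $yG>0$, and the nonnegative integer solutions of $yGx=yg$ lie in one fixed finite set. Each $x$ in this set with $Gx\ne g$ determines a hyperplane $y(Gx-g)=0$. Choose a rational $y$ in the ball outside these hyperplanes, and clear denominators. □

**Proof of Proposition 2.** The maximum of $cx$ over $P$ is finite. Otherwise an integral improving ray, started at a point of $X$, would contradict validity. By duality,

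$$\Lambda=\{\lambda:\lambda a_i\ge c_i,\ i=1,\dots,n\}$$

is a nonempty closed interval. Its finite endpoints have the form $c_i/a_i$.

Choose $\lambda=\lambda_1/\lambda_2\in\Lambda$, with integers $|\lambda_1|\le2C$ and $1\le\lambda_2\le2A$, as follows. If $\Lambda$ is unbounded, take $\lambda_2=1$ and an interior point $\lambda_1=\pm2C$; in case (ii), this is $2C$. If $\Lambda$ is bounded with distinct endpoints, take their mediant, which is also interior. If $\Lambda$ is a single point, take that point.

Put $\gamma_i=\lambda_1a_i-\lambda_2c_i$ for $i=0,\dots,n$. Then $\gamma_1,\dots,\gamma_n\ge0$ and $\gamma_0\le4AC$. Modulo (1), the given inequality reads

$$\sum_{i=1}^n\gamma_ix_i\ge\gamma_0. \tag{11}$$

If $\gamma_0\le0$, then (11) holds on all of $P$ and does not define a nontrivial facet, so any schedule with one run serves. Assume $\gamma_0>0$. Let $\underline\gamma$ be the least positive number among $\gamma_0,\dots,\gamma_n$, and put $R=\lceil\gamma_0/\underline\gamma\rceil\le4AC$. In case (ii), $\gamma_i\ge C$ for $i\ge1$ and $\gamma_0\le3AC$, so $R\le3A$.

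We next find a positive integer $D\le AR+1$ such that (11) holds for every $x\in\mathbb Z_+^n$ with $ax\equiv a_0\pmod D$.

If $\lambda$ is interior to $\Lambda$, take $D=AR+1$. Here $\gamma_i>0$ whenever $i\ge1$ and $a_i\ne0$. A vector violating (11) therefore has $\sum_{i\ge1:\,a_i\ne0}x_i\le R-1$, and hence $|ax-a_0|\le AR<D$. The congruence would place it in $X$, contrary to validity.

If $\Lambda$ is a single point, the coefficients $a_i$ with $\gamma_i=0$ include both signs. Let $D$ be their greatest common divisor. Every multiple of $D$ is a nonnegative integer combination of them. Thus a solution of the congruence can be corrected to a point of $X$ without changing the left side of (11).

Now define

$$b(t)=\min\Big(\{\gamma_0\}\cup\Big\{\sum_{i=1}^n\gamma_ix_i:\ x\in\mathbb Z_+^n,\ ax\equiv t\pmod D\Big\}\Big).$$

This function is nonnegative, subadditive and $D$-periodic. It satisfies $b(0)=0$, $b(a_0)=\gamma_0$ and $b(a_i)\le\gamma_i$ for $i\ge1$. Its positive values lie in $[\underline\gamma,\gamma_0]$. As in the proof of Proposition 1, its zeros form a subgroup $Q\mathbb Z$ with $Q\le D$, and it is $Q$-periodic.

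Let $u_1<\dots<u_\nu$ be the distinct nonzero residues of $a_0,\dots,a_n$ modulo $Q$, so that $1\le\nu\le n+1$. The vector $(b(u_i))_i$ is compatible by subadditivity. Apply Lemma 9 with $K=\gamma_0$ and $H=\lfloor\log4AC\rfloor+1$, followed by Lemma 1. We obtain a tier function with $\phi(a_i)=Ka_i-b(a_i)$ for $i=0,\dots,n$. The bounds on $Q$, $R$ and $H$ give (i) and (ii). Modulo (1), the cut is

$$\sum_{i=1}^nb(a_i)x_i\ge\gamma_0,$$

which implies (11) on $P$.

Finally, suppose (11) defines a nontrivial facet. For each $k$, some $x\in X$ on this facet has $x_k>0$. Then $\gamma_0\le\sum b(a_i)x_i\le\sum\gamma_ix_i=\gamma_0$, which forces $b(a_k)=\gamma_k$. So the cut is (11) itself. □

**Proof of Proposition 3.** The vertices of $\operatorname{conv}X$ have integer coordinates between $0$ and $A$. Let $k$ be the dimension of this polytope, and choose $k$ coordinates on which its affine hull projects bijectively. In these coordinates, a facet is determined by $k$ affinely independent vertices. By Cramer's rule, it has a defining inequality with integer coefficients of absolute value at most $k!A^k\le(nA)^n$. Apply Proposition 2(ii) with $C=(nA)^n$. □

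**Proof of Proposition 4.** Consider nonnegative variables $y_i,\bar y_i$ for $1\le i\le m$, and $s_J$ for $J\subseteq\{1,\dots,m\}$, subject to

$$y_i+\bar y_i=1,\qquad s_J=2\sum_{i\in J}y_i+2\sum_{i\notin J}\bar y_i-1. \tag{12}$$

These equations express the full vector of variables as an affine function $x(y)$ of $y\in\mathbb R^m$, with integer coefficients. Each $y\in\{0,1\}^m$ violates exactly one nonnegativity constraint, namely that of $s_J$ with $J=\{i:y_i=0\}$. In particular, (12) has no nonnegative integer solution.

The relaxation is bounded. It contains $x(y)$ for $y=\frac12\mathbf 1$ and for each point obtained from this one by changing a single coordinate to $0$ or $1$. Hence every variable attains a value of at least one on it. Lemma A.2 therefore gives a combination $ax=a_0$ of (12) with $0<a_i\le a_0$ and no nonnegative integer solution.

Take $s+ax=a_0$ as the source row. Its integer hull is full-dimensional within this hyperplane, since $x=0$ and all unit vectors are feasible. The hull satisfies $s\ge1$, so it is disjoint from the affine space $\{(0,x(y)):y\in\mathbb R^m\}$. Regard all inequalities as restricted to this space. By Helly's theorem, some set of at most $m+1$ facet inequalities has no common solution $y$. Each of them is either a nonnegativity constraint or a nontrivial facet.

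Suppose each nontrivial facet in this set is the cut of a schedule with at most $k$ runs, where $k\ge1$. For each run and each side of the disjunction in Lemma A.1, the system consisting of the nonnegativity constraints, $z\ge0$, that side, and $z'\le-1$ has no solution $y$. By Helly's theorem, it has an infeasible subsystem of at most $m+1$ inequalities. Mark the nonnegativity constraints that occur in these subsystems, together with those among the chosen facets. At most $2k(m+1)^2$ constraints are marked.

Let $y$ be an integer point satisfying all marked constraints. In each schedule, the initial slack at $y$ is zero. If the slack before a run is a nonnegative integer, then the slack after it is an integer by Lemma A.1. It also exceeds $-1$, because $y$ lies on one side of the disjunction. By induction, $y$ satisfies every chosen facet inequality, which is impossible.

Thus each $y\in\{0,1\}^m$ violates a marked constraint. All $2^m$ constraints $s_J\ge0$ must then be marked, and so $2k(m+1)^2\ge2^m$. □
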